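# Real Roots along Divisible Progressions for Sums of Bounded Integral Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The description of a finitely generated integral monoid by Chvátal functions implies that the monoid is convex on each residue class modulo a suitable integer. A stronger property is proved here for weighted numbers of solutions of integer programs with bounded variables. Let $Z(x)$, $x\in\mathbb Z^n$, be the coefficients of a product of $n$-variable polynomials, each with nonnegative coefficients and degree at most $\Delta$ in each variable. There is an integer $k$, depending only on $n$ and $\Delta$, such that for all $b\in\mathbb Z^n$ and all nonzero $u\in k\mathbb Z^n$, the function $\sum_t Z(b+tu)z^t$ vanishes identically or has only real roots. Thus a sum of independent bounded integral random vectors, conditioned to lie on such a progression, is exactly an affine image of a sum of independent 0–1 variables. For $n=1$ and all sufficiently large $\Delta$, the admissible $k$ are shown to be precisely the multiples of $\operatorname{lcm}(1,\dots,\Delta)$.

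## 1. Introduction

Linear programming duality expresses convexity in the right-hand side. By the theory of Weyl and Minkowski, the vectors $x$ for which $\{yA=x,\ y\ge 0\}$ is consistent are the solutions of finitely many linear inequalities, and the least cost of a solution is convex in $x$. When $y$ must be integral, the consistent right-hand sides form an integral monoid and convexity is lost.

Blair and Jeroslow [1982] and Ryan and Trotter [1991] showed what takes its place. An integral monoid is finitely generated exactly when it is defined by finitely many inequalities $f(x)\ge0$ with $f$ a Chvátal function. Such a function is affine on each residue class modulo a suitable integer, so convexity survives on each class. This periodic convexity has become an algorithmic tool; see Cslovjecsek et al. [2024] for feasibility, Eisenbrand and Rothvoss [2025] for integer hulls, and Ligthart [2026] for optimal values.

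Those results concern the existence of a solution, or the best one. Here we consider all solutions at once, for programs with $n$ equations and any number of bounded variables. Suppose vectors $g_1,\dots,g_N$ are chosen from $\{0,\dots,\Delta\}^n$, the choice of $g_j$ having weight $w_j(g_j)\ge0$, and put
$$Z(x)=\sum_{g_1+\dots+g_N=x}\ \prod_{j=1}^N w_j(g_j). \tag{1.1}$$
No concavity is assumed of the weights. Up to translation, (1.1) includes the number of 0–1 solutions of $yA=x$ for any integral matrix $A$ with $n$ columns and entries in $[-\Delta,\Delta]$. We prove in Section 4 that there is an integer $k=k(n,\Delta)$, independent of $N$ and of the weights, for which
$$F(z)=\sum_{t\in\mathbb Z}Z(b+tu)\,z^t \tag{1.2}$$
is identically zero or has only real roots whenever $b\in\mathbb Z^n$ and $0\ne u\in k\mathbb Z^n$. In Section 5 we show that for $n=1$ and all sufficiently large $\Delta$ the least such $k$ is $\operatorname{lcm}(1,\dots,\Delta)$.

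The conclusion says that $F(z)=Cz^{t_0}\prod_h(1+\rho_hz)$ with $\rho_h>0$. This is the generating function of a problem in which all items have the same size $u$ and are chosen independently. For a single equation, then, the weighted counts on each residue class are exactly those of a cardinality constraint. In any dimension, all minors of the matrix $(Z(b+(t-t')u))_{t,t'}$ are nonnegative. The minors of order two give $Z(b)^2\ge Z(b+u)Z(b-u)$. Taking weights $e^{-\beta\cdot\text{cost}}$ and letting $\beta\to\infty$ gives back convexity of the optimal value along the progression.

For $n=1$ the cases $\Delta=1$, $k=1$ and $\Delta=2$, $k=2$ are classical, the latter being the Hermite–Biehler theorem. Odlyzko and Richmond [1985] proved log-concavity for high powers of a single polynomial under aperiodicity conditions. Daskalakis et al. [2013] gave an approximate structure theorem, in total variation, for sums of independent bounded integers. Brenti and Welker [2009] and Jochemko [2018] obtained real roots for the numerators of sections of a rational series, with a step that grows with the order of its pole. For numbers of integral solutions, Barvinok [2007] proved approximate log-concavity for flows, and Leake and Mohammadi Yekta [2026] proved exact midpoint log-concavity for totally unimodular constraints. We know of no earlier result giving real roots for general $n$ and $\Delta$ with a step independent of the number of summands.

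The proof deforms the weights until two real roots first collide (Section 2). It then shows that near a collision $F$ would resemble either a theta function or a sine, both of which have simple zeros. The main obstacle is that the class of $b$ may carry an arbitrarily small part of the total weight, so all errors must be bounded relative to that class. This is done in Section 3, and it is where monoid duality is needed. The argument gives no numerical value for $k(n,\Delta)$ in general, and we do not compute the threshold on $\Delta$ in Section 5.

## 2. Chvátal functions and critical instances

For positive integers $n,\Delta$ put $G=\{0,\dots,\Delta\}^n$, $\Gamma=\{-\Delta,\dots,\Delta\}^n$ and $R=\Delta\sqrt n$. A *list* is a finite sequence, repetitions being allowed. Throughout, $i=\sqrt{-1}$.

**Definition 2.1:** A Laurent polynomial with nonnegative coefficients is *real-rooted* if it is identically zero or all its nonzero roots are real, hence negative. A positive integer $k$ is a *modulus* for $(n,\Delta)$ if (1.2) is real-rooted for all $N$, all weights $w_j:G\to\mathbb R_+$, all $b\in\mathbb Z^n$ and all nonzero $u\in k\mathbb Z^n$. □

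By the theorem of Aissen, Schoenberg and Whitney [1952], a finite sum $\sum a_tz^t$ with $a_t\ge0$ is real-rooted if and only if all minors of $(a_{t-t'})$ are nonnegative. In that case $(a_t)$ is log-concave without internal zeros, and each section $\sum_t a_{r+ht}z^t$ is again real-rooted.

*Chvátal functions* are built from rational linear functions by nonnegative rational combinations and rounding down. Each such $f$ is superadditive, and deleting the roundings gives a linear function $f'$, its *carrier*. We use two statements from Ryan and Trotter [1991]. The first (their Theorem 2.9, in the direction due to Blair and Jeroslow) is that every finitely generated integral monoid is the set of integral solutions of finitely many restrictions $f\ge0$. The second (their Proposition 2.6) is that $f(k_fz)=f'(k_fz)$ for some positive integer $k_f$ and all integral $z$. Applying superadditivity with $k_fz$ and with $-k_fz$, one obtains
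$$f(y+k_fz)=f(y)+k_ff'(z). \tag{2.1}$$

Say that $u\in\mathbb Z^n$ *splits* if every list in $\Gamma$ with sum $2u$ has a sublist with sum $u$. The next statement is a form of periodic convexity; compare Ligthart [2026].

**Proposition 2.2:** There is a positive integer $k_0=k_0(n,\Delta)$ such that every $u\in k_0\mathbb Z^n$ splits.

**Proof:** Let $S\subset\mathbb Z^\Gamma\times\mathbb Z^n$ be the monoid generated by the vectors $(e_\gamma,0)$ and $(e_\gamma,\gamma)$, $\gamma\in\Gamma$. Then $(y,x)\in S$ exactly when the list with multiplicities $y$ has a sublist with sum $x$. Let $k_0$ be a common multiple of the $k_f$ for the restrictions defining $S$. If the list has sum $2u$, then $(y,0),(y,2u)\in S$. For $u\in k_0\mathbb Z^n$, (2.1) shows that each $f(y,u)$ is the average of $f(y,0)$ and $f(y,2u)$. Hence $(y,u)\in S$. □

**Lemma 2.3:** For each coset of a subgroup of $\mathbb Z^n$ there is an $\ell$ such that every list in $\Gamma$ with sum in the coset has a sublist of at most $\ell$ terms with sum in the coset.

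**Proof:** By Dickson's lemma, the multiplicity vectors of these lists have finitely many minimal elements. □

We next reduce any failure of real-rootedness to a collision of real roots.

**Definition 2.4:** A *critical instance* with step $u\ne0$ consists of independent integral random vectors $X_1,\dots,X_N$ with laws $p_j$, and a real number $\lambda_0$, such that the law $Z$ of $X=\sum X_j$ satisfies:

i) $p_j(0)\ge1/|G|$, and any two values of $X_j$ differ by an element of $\Gamma$;

ii) $b=\mathbb EX$ is integral and $Z(b)>0$;

iii) the function $F$ of (1.2) is real-rooted and has a multiple root at $-e^{\lambda_0}$;

iv) $Z(b+tu)e^{t\lambda_0}\le Z(b)$ for all $t$, and $Z(b\pm u)e^{\pm\lambda_0}\ge Z(b)/3$. □

In particular, a critical instance satisfies
$$Z(b+u)Z(b-u)\ge Z(b)^2/9. \tag{2.2}$$

**Proposition 2.5:** If (1.2) is not real-rooted for some weights, some $b$ and some $u\ne0$, then there is a critical instance with step $u$.

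**Proof:** Fix $N,b,u$. For strictly positive weights the support of $Z$ is $\{0,\dots,N\Delta\}^n$. So $F$ is a fixed power of $z$ times a polynomial of fixed degree with positive coefficients. Let $\Omega$ be the set of positive weights for which $F$ is real-rooted. It is closed in the connected set of all positive weights. It is not that whole set, since real-rootedness passes to limits.

To see that $\Omega$ is nonempty, let $w_j$ be the coefficients of $\prod_{h=1}^n\prod_{l=(j-1)\Delta+1}^{j\Delta}(1+q^lz_h)$. As $q\downarrow0$ we have $Z(x)=q^{e(x)}(1+O(q))$ on the support, where $e(x)=\sum_h x_h(x_h+1)/2$. Since $e(b+tu)$ is strictly convex in $t$, for small $q$ the terms of $F$ dominate in turn as $|z|$ increases. Thus $F$ has the maximum possible number of sign changes on the negative axis.

It follows that $\Omega$ is not open. Simple real roots remain real under small real perturbations, so some point of $\Omega$ gives a multiple root $-e^{\lambda_0}$. Move $b$ along the progression so that $a_t=Z(b+tu)e^{t\lambda_0}$ is largest at $t=0$. The double root gives $a_t=c_{t-1}+2c_t+c_{t+1}$ with all $c_t\ge0$. From $a_{-1}\le a_0$ we get $c_{-1}\le c_0+c_1$, whence $a_0\le3a_1$. Similarly $a_0\le3a_{-1}$. This proves iv).

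Both $b+u$ and $b-u$ lie in $[0,N\Delta]^n$. So if $b_h\in\{0,N\Delta\}$, then $u_h=0$ and the $h$-th coordinate of each summand is forced. Setting the unused weights to zero leaves $F$ unchanged and puts $b$ in the relative interior of the convex hull of the support of $Z$. Then $\sum_xZ(x)e^{\eta\cdot(x-b)}$ attains its minimum at some $\eta\in\mathbb R^n$. The laws proportional to $w_j(g)e^{\eta\cdot g}$ give a sum with mean $b$, and this change only rescales $F$ and its argument. Finally, translate each summand so that a most likely value is $0$. □

The following proposition describes two kinds of limiting behavior that critical instances cannot have. Here $n$ and $\Delta$ may vary along the sequence, whose index we suppress.

**Proposition 2.6:** There is no sequence of critical instances, with associated numbers $s>0$, for which either of the following holds.

a) The numbers $s$ are bounded, and $Z(b+tu)/Z(b)-e^{-t^2/2s^2}\to0$ for each $t$.

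b) We have $s\to\infty$ and $\lambda_0\to0$, and there are numbers $\kappa>0$ and functions $L$ holomorphic on $|w|<5$, with $L'(0)=0$ and $L''=s^2(1+o(1))$ uniformly, such that
$$F(-e^\lambda)=\kappa\Big(\operatorname{Re}e^{L(\lambda+i\pi)}+o\big(|e^{L(\lambda+i\pi)}|\big)\Big)\quad\text{uniformly for }-1\le\lambda\le1. \tag{2.3}$$

**Proof:** Suppose a) holds. By (2.2), $s$ is bounded away from $0$, and then $\lambda_0$ is bounded by iv). Pass to a subsequence on which both converge. Log-concavity of the coefficients controls the tails, so $F/Z(b)$ converges locally uniformly on $\mathbb C\setminus\{0\}$ to
$$\sum_{t}q^{t^2}z^t=\prod_{h\ge1}(1-q^{2h})(1+q^{2h-1}z)(1+q^{2h-1}z^{-1}),\qquad q=\lim e^{-1/2s^2}\in(0,1).$$
The equality is Jacobi's triple product identity. By iii) the limit has a multiple zero, but the zeros of the product are simple.

Suppose b) holds. For $|y|\le1$ we have $L(\lambda_0+y/s^2+i\pi)=L(\lambda_0+i\pi)+i\pi y+o(1)$. So along a subsequence, constant multiples of $F(-e^{\lambda_0+y/s^2})$ converge uniformly to $\cos(\pi y+\beta)$ for some $\beta$. They vanish at $y=0$, so the limit is $\pm\sin\pi y$.

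By iii), $F(-e^\lambda)=Ce^{t_0\lambda}\prod_h(1-e^{\lambda-\lambda_h})$ with real $\lambda_h$, among which $\lambda_0$ occurs at least twice. The function $\log|1-e^\lambda|$ is concave on each side of $0$. Hence
$$\log|F(-e^\lambda)|-2\log|1-e^{\lambda-\lambda_0}|$$
is concave on every interval free of zeros. In the limit, $\log\sin\pi y-2\log y$ is concave on $(0,1)$. This is impossible, since it tends to $+\infty$ as $y\downarrow0$. □

## 3. Estimates on a coset

Fix a critical instance and a subgroup $\Lambda\subset\mathbb Z^n$ generated by elements of $\Gamma$. Let $W$ be its real span, and let $\ell$ be as in Lemma 2.3 for the coset $b+\Lambda$. For $\gamma\ne0$ put $\mu_\gamma=\sum_jp_j(\gamma)$, so that $b=\sum\mu_\gamma\gamma$. Put also
$$T=\sum_j\frac{\mathbb P(X_j\notin\Lambda)}{\mathbb P(X_j\in\Lambda)}\le|G|\sum_{\gamma\notin\Lambda}\mu_\gamma .$$
In the applications $\Lambda$ is generated by the frequent values of the summands. A similar separation of frequent from rare values is used by Daskalakis et al. [2013].

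The *pattern* $D$ is obtained from $(X_1,\dots,X_N)$ by replacing each entry in $\Lambda$ by $0$. For a possible pattern $d$, write $|d|$ for its number of nonzero entries and $\sigma(d)$ for their sum. Its probability is proportional to
$$\omega(d)=\prod_{d_j\ne0}\frac{p_j(d_j)}{\mathbb P(X_j\in\Lambda)},\qquad\text{and}\qquad\sum_d\omega(d)B^{|d|}\le e^{BT}\quad(B\ge0).$$
Define
$$P_0=\mathbb P(X\in b+\Lambda),\qquad H(x)=\mathbb E\big[e^{|D|}\,\mathbf 1_{X\in x+\Lambda}\big].$$
The estimates below hold however small $P_0$ may be.

**Lemma 3.1:** One has:

i) $H(b)\le e^{\ell+3T}P_0$;

ii) if $u$ splits and $|d|\ge m$ for every pattern with $\sigma(d)\in b+u+\Lambda$, then $H(b+u)H(b-u)\le e^{6\ell+15T-m}P_0^2$.

**Proof:** Let $\omega_0$ be the total weight of the patterns with sum in $b+\Lambda$. Each of them consists of a subpattern with at most $\ell$ entries and sum in $b+\Lambda$, together with a remainder. So the sum of $\omega(d)e^{|d|}$ over them is at most $e^\ell\omega_0e^{eT}$. This gives i).

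For ii), take patterns $d,d'$ with sums in $b+u+\Lambda$ and $b-u+\Lambda$. The differences $d_j-d'_j$ lie in $\Gamma$ and have sum in $2u+\Lambda$. Append elements of $\Gamma\cap\Lambda$ to make the sum exactly $2u$, and take a sublist with sum $u$. This yields a set $I$ with $\sum_{j\in I}(d_j-d'_j)\in u+\Lambda$. Exchanging the entries of $d$ and $d'$ on $I$ gives two patterns with sums in $b+\Lambda$. From each, extract a subpattern with at most $\ell$ entries and sum in $b+\Lambda$.

The pair $(d,d')$ is recovered from the two subpatterns, a mark on each of their entries saying whether it came from $d$ or $d'$, and the two patterns left in $d$ and $d'$. The weights multiply, so
$$\sum_{d,d'}\omega(d)\omega(d')e^{2|d|+2|d'|}\le(2e^2)^{2\ell}\,\omega_0^2\,e^{2e^2T}.$$
Since $e^{|d|+|d'|}\le e^{-m}e^{2|d|+2|d'|}$, assertion ii) follows. □

For $\zeta\in W+iW$, with the dot product taken to be bilinear, define
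$$\Phi_x(\zeta)=\sum_{y\in x+\Lambda}Z(y)e^{(y-b)\cdot\zeta},\qquad\Phi=\Phi_b,\qquad\varphi_j(\zeta)=\mathbb E[e^{X_j\cdot\zeta}\mid X_j\in\Lambda].$$
Let $\varepsilon=1/(20R)$. For $|\zeta|\le\varepsilon$ we have $|\log\varphi_j(\zeta)|\le2R|\zeta|$, and we put
$$K(\zeta)=\sum_j\log\varphi_j(\zeta)-a\cdot\zeta,\qquad a=\sum_j\mathbb E[X_j\mid X_j\in\Lambda].$$
Derivatives are taken within $W$. Thus $K(0)=0$ and $\nabla K(0)=0$.

**Lemma 3.2:** Let $\zeta=\eta+i\theta'$ with $\eta,\theta'\in W$ and $|\zeta|\le\varepsilon$.

i) $K''(\zeta)=\sum c_\gamma(\zeta)\gamma\gamma^{\mathsf T}$, summed over the nonzero $\gamma\in\Gamma\cap\Lambda$, where $c_\gamma(0)\ge\mu_\gamma/(2|G|)$ and $|c_\gamma(\zeta)-c_\gamma(0)|\le8R|\zeta|\,c_\gamma(0)$.

ii) With $M=3R(\ell+4T)$,
$$\left|\frac{\Phi(\zeta)}{P_0e^{K(\zeta)}}-1\right|\le e^{M|\zeta|}-1 .$$

iii) Suppose $\theta\in W$ satisfies $\cos\gamma\cdot\theta\le\cos\gamma\cdot\theta'$ for all $\gamma\in\Gamma\cap\Lambda$. Then for every $x$,
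$$|\Phi_x(\eta+i\theta)|\le e^TH(x)\,|e^{K(\zeta)}|.$$
If moreover $\cos\gamma_*\cdot\theta\le\cos\gamma_*\cdot\theta'-\delta$ for some $\gamma_*\in\Gamma\cap\Lambda$ and $\delta>0$, the right side may be multiplied by $\exp(-\delta\mu_{\gamma_*}/(2|G|))$.

**Proof:** Let $\bar p_j$ be the law of $X_j$ given $X_j\in\Lambda$. Differentiation gives the formula in i) with
$$c_\gamma(\zeta)=\frac12\sum_j\sum_{\alpha-\beta=\gamma}\bar p_j(\alpha)\bar p_j(\beta)\,\frac{e^{(\alpha+\beta)\cdot\zeta}}{\varphi_j(\zeta)^2}.$$
The last factor is within $e^{6R|\zeta|}-1\le8R|\zeta|$ of $1$. The terms with $\beta=0$ give the lower bound on $c_\gamma(0)$.

Conditioning on the pattern, we have
$$\Phi_x(\zeta)=\sum_{\sigma(d)\in x+\Lambda}\mathbb P(D=d)\,e^{(\sigma(d)-b)\cdot\zeta}\prod_{d_j=0}\varphi_j(\zeta).$$
Since $|a-b|\le RT$, the term for $d$ equals $\mathbb P(D=d)e^{K(\zeta)+\xi_d}$ with $|\xi_d|\le3R|\zeta|(|d|+T)$. Now $3R|\zeta|\le1/2$. By Jensen's inequality and Lemma 3.1 i), the mean of $e^{|\xi_D|}$ given $X\in b+\Lambda$ is at most $e^{M|\zeta|}$. This proves ii).

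For iii), compare term by term in
$$|\varphi_j(\eta+i\theta)|^2=\sum_{\alpha,\beta}\bar p_j(\alpha)\bar p_j(\beta)e^{(\alpha+\beta)\cdot\eta}\cos(\alpha-\beta)\cdot\theta .$$
This gives $|\varphi_j(\eta+i\theta)|\le|\varphi_j(\zeta)|$. Under the additional hypothesis, the two terms with $\{\alpha,\beta\}=\{0,\gamma_*\}$ improve this by the factor $\exp(-\delta p_j(\gamma_*)/(2|G|))$. Multiply over the $j$ with $d_j=0$. The omitted indices cost a factor of at most $e^{|d|/2}$, and $|e^{\xi_d}|\le e^{(|d|+T)/2}$. Summing over $d$ gives both assertions. □

Put $Q=K''(0)$ and $\|v\|^2=v\cdot Qv$. By i) and the Cauchy–Schwarz inequality,
$$|v\cdot(K''(\zeta)-Q)v'|\le8R|\zeta|\,\|v\|\,\|v'\|\qquad(v,v'\in W). \tag{3.1}$$
In particular $\operatorname{Re}K''(\zeta)-Q/2$ is positive semidefinite. So if $v\in W$ and both $\zeta$ and $\zeta+iv$ have length at most $\varepsilon$, Taylor's formula gives
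$$|e^{K(\zeta+iv)}|\le|e^{K(\zeta)}|\exp\!\big(-v\cdot\operatorname{Im}\nabla K(\zeta)-\|v\|^2/4\big). \tag{3.2}$$

## 4. Real roots along progressions

Fix $n$ and $\Delta$. Through Lemma 4.4 we suppose that for each positive integer $\nu$ there is a critical instance with step $u\in\nu!\,\mathbb Z^n$. Limits are taken as $\nu\to\infty$, and we pass to subsequences freely. Constants, including those implied by $O(\cdot)$, are independent of $\nu$.

We may assume that each $\mu_\gamma$ either stays bounded or tends to infinity. Call $\gamma$ *frequent* in the latter case, and let $\Lambda$ be generated by the frequent vectors. Then $T$ is bounded, and so is the distance from $b$ to $W$. Hence $b$ lies in only finitely many cosets of $\Lambda$, and we may take $\ell$ fixed. It follows that $M=O(1)$ and $H(b)=O(P_0)$. By Lemma 3.2 i), $|v|=o(\|v\|)$ uniformly for $v\in W$.

Let $\mathbb T=W/2\pi\Lambda^*$, where $\Lambda^*\subset W$ is the dual lattice. If $W=0$, this torus is a point. The ball $B_0=\{\theta\in W:|\theta|\le\varepsilon/2\}$ embeds in $\mathbb T$. We first show that the rest of the torus is negligible in comparison with $B_0$.

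**Lemma 4.1:** For large $\nu$, the set $\mathbb T\setminus B_0$ is covered by a bounded number of sets $\vartheta+B_\vartheta$, where $B_\vartheta\subset B_0$ is a ball about the origin, such that
$$|\Phi_x(\eta+i\vartheta+i\theta)|\le o(1)\,H(x)\,|e^{K(\eta+i\theta)}|$$
uniformly for $x\in\mathbb Z^n$, $\eta\in B_0$ and $\theta\in B_\vartheta$. If $u\in\Lambda$, the centers can be chosen with $u\cdot\vartheta\in2\pi\mathbb Z$.

**Proof:** For a nonzero $\vartheta\in\mathbb T$ let $\Gamma_\vartheta=\{\gamma\in\Gamma\cap\Lambda:\gamma\cdot\vartheta\in2\pi\mathbb Z\}$. This set omits some frequent vector $\gamma_*$. Choose $B_\vartheta$ and $\delta>0$ so that
$$\cos\gamma\cdot(\vartheta+v)\le\cos\gamma\cdot\theta-\delta\qquad\text{for }\gamma\in(\Gamma\cap\Lambda)\setminus\Gamma_\vartheta\text{ and }v,\theta\in2B_\vartheta .$$
By compactness, finitely many of the sets $\vartheta+\frac12B_\vartheta$ cover $\mathbb T\setminus B_0$. These choices do not depend on $\nu$. The estimate follows from Lemma 3.2 iii), because $\mu_{\gamma_*}\to\infty$. Both the estimate and the covering persist if $\vartheta$ is moved by $o(1)$ orthogonally to $\Gamma_\vartheta$.

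Now let $u\in\Lambda$. If $u$ is in the real span of $\Gamma_\vartheta$, then for large $\nu$ it is in the integral span, so $u\cdot\vartheta\in2\pi\mathbb Z$ already. Otherwise the component of $u$ orthogonal to $\Gamma_\vartheta$ has length at least a constant times $\nu!$. Moving $\vartheta$ by $O(1/\nu!)$ in that direction then makes $u\cdot\vartheta\in2\pi\mathbb Z$. □

**Lemma 4.2:** For large $\nu$ we have $u\in\Lambda$. Moreover $s=(u\cdot Q^{-1}u)^{-1/2}$ tends to infinity, and $\lambda_0\to0$.

**Proof:** Scale Lebesgue measure on $W$ so that $\mathbb T$ has measure $1$, and let $\kappa_0=\int_We^{-\|\theta\|^2/2}d\theta$. By Fourier inversion,
$$Z(x)=\int_{\mathbb T}\Phi_x(i\theta)e^{-i(x-b)\cdot\theta}\,d\theta .$$
On $B_0$ we have $|e^{K(i\theta)}|\le e^{-\|\theta\|^2/4}$ by (3.2). So $B_0$ contributes $O(\kappa_0H(x))$ by Lemma 3.2 iii), and its complement contributes $o(\kappa_0H(x))$ by Lemma 4.1. Where $\|\theta\|$ is bounded, Lemma 3.2 ii) and (3.1) give $\Phi(i\theta)=P_0(e^{-\|\theta\|^2/2}+o(1))$. Dominated convergence in the variable $Q^{1/2}\theta$ now yields, uniformly for $x\in\mathbb Z^n$ and $v\in\Lambda$,
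$$Z(x)=O(\kappa_0H(x)),\qquad Z(b+v)=\kappa_0P_0\big(e^{-v\cdot Q^{-1}v/2}+o(1)\big). \tag{4.1}$$

Suppose $u\notin W$ along a subsequence. Then the distance from $b+u$ to $W$ tends to infinity. By Proposition 2.2, $u$ splits for large $\nu$, so Lemma 3.1 ii) applies with $m\to\infty$. Together with (4.1) it gives $Z(b+u)Z(b-u)=o(Z(b)^2)$, contrary to (2.2). Thus $u\in W$, and by divisibility $u\in\Lambda$, for large $\nu$.

By (4.1) and Proposition 2.6 a), no subsequence of $s$ is bounded. Hence $Z(b\pm u)/Z(b)\to1$, and Definition 2.4 iv) gives $\lambda_0\to0$. □

It remains to evaluate $F$ on the negative axis, where it is exponentially small. This requires a complex saddle point of $K$ on the hyperplane $u\cdot\zeta=w$. The eigenvalues of $Q$ may have very different sizes. We deal with this by the Cauchy–Binet argument familiar from weighted least squares (see Ben-Tal and Teboulle [1990]).

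**Lemma 4.3:** For large $\nu$ there is a holomorphic map $\zeta(w)\in W+iW$, defined for $|w|<5$, such that, with $L(w)=K(\zeta(w))$ and uniformly in $w$,
$$u\cdot\zeta(w)=w,\qquad|\zeta(w)|=o(1),\qquad\nabla K(\zeta(w))=L'(w)u,$$
$$L'(0)=0,\qquad L''(w)=s^2(1+o(1)).$$

**Proof:** Let $r=\dim W$, which is positive by Lemma 4.2. For each set $J$ of $r-1$ nonzero vectors of $\Gamma\cap\Lambda$, define $e_J\in W$ by $e_J\cdot v=\det(J,v)$ in orthonormal coordinates, and put $c_J=\prod_{\gamma\in J}c_\gamma$. By the Cauchy–Binet formula, the adjugate of $K''(\zeta)$ is $\sum_Jc_J(\zeta)e_Je_J^{\mathsf T}$. By (3.1), $K''(\zeta)$ is invertible. Consider
$$V(\zeta)=\frac{K''(\zeta)^{-1}u}{u\cdot K''(\zeta)^{-1}u}=\frac{\sum_Jc_J(\zeta)(u\cdot e_J)\,e_J}{\sum_Jc_J(\zeta)(u\cdot e_J)^2}.$$
For $|\zeta|\le\varepsilon/n$, each nonzero $c_J(\zeta)$ has argument in $[-\pi/3,\pi/3]$. So the last denominator has modulus at least $\frac12\sum_J|c_J(\zeta)|(u\cdot e_J)^2>0$. Each nonzero $|u\cdot e_J|$ is at least a constant times $\nu!$. Hence $V$ is holomorphic on this ball and $|V|=O(1/\nu!)$.

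The solution of $\zeta'=V(\zeta)$, $\zeta(0)=0$, therefore exists for $|w|<5$ and is $o(1)$. Since $u\cdot V=1$, we have $u\cdot\zeta(w)=w$. Further,
$$\frac{d}{dw}\nabla K(\zeta(w))=\chi(w)\,u,\qquad\chi(w)=\big(u\cdot K''(\zeta(w))^{-1}u\big)^{-1}=s^2(1+o(1)),$$
the last equality by (3.1). Thus $\nabla K(\zeta(w))=\big(\int_0^w\chi\big)u$, and $L'(w)=\nabla K\cdot V=\int_0^w\chi$. □

**Lemma 4.4:** The function $L$ of Lemma 4.3 satisfies (2.3) for suitable $\kappa>0$.

**Proof:** For $-1\le\lambda\le1$ write $\zeta(\lambda+i\pi)=\eta+i\theta_*$ and $L_*=L(\lambda+i\pi)$. Then $u\cdot\eta=\lambda$ and $u\cdot\theta_*=\pi$. Let
$$\mathbb T_\pi=\{\theta\in\mathbb T:u\cdot\theta\in\pi+2\pi\mathbb Z\}.$$
For $v\in\Lambda$, the average of $e^{iv\cdot\theta}$ over $\mathbb T_\pi$ is $(-1)^t$ if $v=tu$ with $t\in\mathbb Z$, and is $0$ otherwise. Hence $F(-e^\lambda)$ is the average of $\Phi(\eta+i\theta)$ over $\mathbb T_\pi$.

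This set is the image of the hyperplanes $E_l=\{\theta\in W:u\cdot\theta=(2l+1)\pi\}$. Scale $(r-1)$-dimensional measure so that $e^{-\|v\|^2/2}$ has integral $1$ over $W\cap u^\perp$; for $r=1$ this is counting measure. The average is then the integral times a positive factor independent of $\lambda$.

We have $\operatorname{Im}L'(\lambda+i\pi)=\pi s^2(1+o(1))>0$. So for $l\ge0$ and $\theta\in E_l\cap B_0$, (3.2) gives
$$|e^{K(\eta+i\theta)}|\le|e^{L_*}|\,e^{-\|\theta-\theta_*\|^2/4}. \tag{4.2}$$
In the norm $\|\cdot\|$, the distance from $\theta_*$ to $E_l$ is $2\pi ls$. Thus the integral of $|e^{K(\eta+i\theta)}|$ over $E_l\cap B_0$ is $O(|e^{L_*}|e^{-\pi^2l^2s^2})$. The substitution $\theta\mapsto-\theta$ gives the same bound on $E_{-l-1}$.

It follows from Lemma 3.2 ii) that the sets $E_l\cap B_0$ with $l\ne0,-1$ together contribute $o(P_0|e^{L_*}|)$ to the integral of $\Phi$. By Lemma 4.1 the same is true of $\mathbb T_\pi\setminus B_0$, because translation by each center $\vartheta$ preserves $\mathbb T_\pi$.

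On $E_0$ write $\theta=\theta_*+v$ with $u\cdot v=0$. The linear term in the Taylor expansion of $K$ vanishes. So for bounded $\|v\|$,
$$\Phi(\eta+i\theta)=P_0e^{L_*}\big(e^{-\|v\|^2/2}+o(1)\big).$$
By (4.2) and dominated convergence, $E_0\cap B_0$ contributes $P_0e^{L_*}(1+o(1))$. The set $E_{-1}\cap B_0$ contributes the complex conjugate. All these estimates are uniform in $\lambda$. □

**Theorem 4.5:** For all positive integers $n$ and $\Delta$ there is a modulus for $(n,\Delta)$.

**Proof:** Otherwise no $\nu!$ is a modulus, and Proposition 2.5 supplies the sequence assumed at the start of this section. By Lemmas 4.2–4.4 it satisfies condition b) of Proposition 2.6, which is impossible. □

Factoring $F$ into linear terms gives the probabilistic form of the theorem.

**Corollary 4.6:** Let $k$ be a modulus for $(n,\Delta)$, let $0\ne u\in k\mathbb Z^n$, and let $X$ be a sum of finitely many independent random vectors with values in $\{0,\dots,\Delta\}^n$. Conditioned on an event $X\in b+\mathbb Zu$ of positive probability, $X$ has the law of $b'+(Y_1+\dots+Y_m)u$, where $b'$ is constant and the $Y_h$ are independent 0–1 variables. □

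Unbounded variables are also covered when they carry Poisson weights. This gives a counting form of periodic convexity for every finitely generated integral monoid.

**Corollary 4.7:** Let $S=\{yA:y\in\mathbb Z^m_+\}$, where $A\in\mathbb Z^{m\times n}$ has entries in $[-\Delta,\Delta]$, and let $k$ be a modulus for $(n,2\Delta)$. For $c_1,\dots,c_m>0$, the function
$$Z_S(x)=\sum_{y\in\mathbb Z_+^m,\ yA=x}\ \prod_{h=1}^m\frac{c_h^{y_h}}{y_h!}$$
has support $S$. For $b\in\mathbb Z^n$ and $0\ne u\in k\mathbb Z^n$, the series $\sum_tZ_S(b+tu)z^t$ converges on $\mathbb C\setminus\{0\}$, and it vanishes identically or has only negative zeros there.

**Proof:** Let $a_h$ be the rows of $A$. The coefficients of $(1+N^{-1}\sum_hc_h\mathbf z^{a_h})^N$ increase to those of $\exp\sum_hc_h\mathbf z^{a_h}$, which are the $Z_S(x)$. The latter series converges for all positive $\mathbf z$. So the series in the statement is a locally uniform limit of real-rooted functions, and Hurwitz's theorem applies. □

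The factorials cannot simply be dropped. If $A$ is the $2\times2$ identity, $b=(0,2k)$ and $u=(k,-k)$, the unweighted count gives $1+z+z^2$.

## 5. A single equation

For $n=1$ the estimates of Section 3 identify the best modulus. Put $k_\Delta=\operatorname{lcm}(1,\dots,\Delta)$. By the prime number theorem, $\log k_\Delta\sim\Delta$. We first need explicit forms of Proposition 2.2 and Lemma 2.3.

**Lemma 5.1:** Let $n=1$.

i) For large $\Delta$, the number $u=k_\Delta$ splits.

ii) A list in $\Gamma$ with sum $b$ has a sublist with sum $b$ and at most $|b|+2\Delta$ terms.

**Proof:** In a list with sum $2u$, some positive value $a$ occurs at least $2u/\Delta^2\ge\Delta^2$ times. Group the other positive terms into blocks of $a$ equal terms. Those left over have sum less than $\Delta^3$. Each block has sum at most $\Delta^2$ and divisible by $a$, and $a$ divides $u$. Take blocks as long as the total remains at most $u$, and finish with copies of $a$. There are enough copies: either the remaining gap is less than $\Delta^2$, or all blocks have been used, and the blocks and copies together have sum at least $2u-\Delta^3\ge u$.

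For ii), order the terms so that each moves the partial sum toward $b$ whenever that sum differs from $b$. All partial sums then lie within $\Delta$ of the interval between $0$ and $b$. Delete the stretches between equal partial sums. □

**Theorem 5.2:** Every modulus for $(1,\Delta)$ is a multiple of $k_\Delta$. For all sufficiently large $\Delta$, every positive multiple of $k_\Delta$ is a modulus for $(1,\Delta)$.

**Proof:** Suppose $a\le\Delta$ does not divide $k$. The coefficients of $(1+z^a)^k$ satisfy $Z(0)>0$, $Z(k)=0$ and $Z(ak)>0$. This internal zero shows that $k$ is not a modulus.

For the second assertion it suffices to treat $u=k_\Delta$, since sections of a real-rooted polynomial are real-rooted. If the assertion fails, Proposition 2.5 gives critical instances with $u=k_\Delta$ and $\Delta\to\infty$. All implied constants below are absolute.

*Choice of the subgroup.* Suppose first that $\max\mu_\gamma\le\sqrt u$ along a subsequence, and take $\Lambda=0$. By Lemma 5.1 ii), the numbers $T$, $|b|$ and $\ell$ are $O(\Delta^2\sqrt u)$. By Lemma 5.1 i), Lemma 3.1 ii) applies with $m=(u-|b|)/\Delta$. Here $P_0=Z(b)$ and $H\ge Z$, so we contradict (2.2). We may thus assume $\max\mu_\gamma>\sqrt u$.

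For $1\le\tau\le\sqrt u$ let $g(\tau)$ be the greatest common divisor of the $\gamma$ with $\mu_\gamma\ge\tau$. It is at most $\Delta$, and it at least doubles whenever it changes as $\tau$ increases. So for some $\tau=\Delta^{9h}$ with $0\le h\le\log_2\Delta$ we have $g(\tau)=g(\Delta^9\tau)$. Call this value $g$ and take $\Lambda=g\mathbb Z$. Then $T\le4\Delta^2\tau$, and the pigeonhole principle modulo $g$ allows $\ell=\Delta$. Hence $M=u^{o(1)}$, while $Q\ge\sqrt u/(2\Delta+2)$ by Lemma 3.2 i). In particular $M=o(\sqrt Q)$ and $M=o(u)$.

*Arguments away from zero.* Let $\varepsilon/2\le|\theta|\le\pi/g$ and $|\eta|\le\varepsilon/2$. We claim that
$$|\Phi(\eta+i\theta)|\le e^{-\Delta^2}P_0\,|e^{K(\eta+i\theta')}| \tag{5.1}$$
holds with $\theta'=0$, and also with $\theta'=\pi/u$ if $\theta$ is an odd multiple of $\pi/u$.

In both cases $\cos\gamma\theta\le\cos\gamma\theta'$ for all $\gamma\in\Gamma$. In the second case this is because each nonzero $\gamma$ divides $u$, so that $\gamma\theta$ is an odd multiple of $\gamma\pi/u$ while $2\pi$ is an even one. By Lemma 5.1 ii), $g$ is a sum of at most $3\Delta$ terms $\pm\gamma$ with $\mu_\gamma\ge\Delta^9\tau$. Since $g\theta$ is at distance at least $\varepsilon/2$ from $2\pi\mathbb Z$, one of these, say $\gamma_*$, has $\gamma_*\theta$ at distance at least $\varepsilon/(6\Delta)$ from $2\pi\mathbb Z$. So Lemma 3.2 iii) applies with $\delta$ of order $\Delta^{-4}$. With Lemma 3.1 i) it gives the factor $\exp(\ell+4T-c\Delta^4\tau)$ for an absolute $c>0$. This proves (5.1) for large $\Delta$.

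*The two limits.* Put $s=\sqrt Q/u$, and suppose $s$ is bounded along a subsequence. Then $e^{-\Delta^2}=o(Q^{-1/2})$, so by (5.1) the range $|\theta|\ge\varepsilon/2$ is negligible in Fourier inversion. For $|\theta|\le\varepsilon/2$, Lemma 3.2 ii) and (3.2) give $|\Phi(i\theta)|\le P_0e^{M|\theta|-Q\theta^2/4}$. Also $\Phi(iy/\sqrt Q)/P_0\to e^{-y^2/2}$ for each real $y$. Dominated convergence yields condition a) of Proposition 2.6, which is impossible.

Therefore $s\to\infty$. Put $L(w)=K(w/u)$. Then $L(0)=L'(0)=0$, and $L''=s^2(1+o(1))$ for $|w|<5$ by (3.1). We have
$$F(e^w)=\frac gu\sum_{l\bmod u/g}\Phi\Big(\frac{w+2\pi il}{u}\Big).$$
Let $w=\lambda$ or $w=\lambda+i\pi$ with $-1\le\lambda\le1$, and choose the representatives $l$ so that the arguments of $\Phi$ have imaginary parts in $[-\pi/g,\pi/g]$. By (5.1), the terms whose imaginary parts are at least $\varepsilon/2$ in absolute value have total modulus at most $ue^{-\Delta^2}P_0|e^{L(w)}|=o(P_0|e^{L(w)}|)$.

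By (3.2) and Lemma 3.2 ii), each remaining term with $l\ge1$ has modulus at most
$$P_0|e^{L(w)}|\exp\big(-\pi^2l^2s^2+O(lM/u)\big).$$
The terms with negative imaginary part are conjugates of those with positive imaginary part. The term $l=0$ is $P_0e^{L(w)}(1+o(1))$. This proves (2.3), and also
$$F(e^\lambda)=F(1)e^{L(\lambda)}(1+o(1))\qquad(-1\le\lambda\le1). \tag{5.2}$$

Finally, suppose $\lambda_0\ge\beta$ along a subsequence, for a fixed $\beta\in(0,1)$. By Definition 2.4 iv),
$$F(e^{\beta/2})\le F(1)+Z(b)\sum_{t\ge1}e^{-t\beta/2},$$
so $F(e^{\beta/2})/F(1)$ is bounded. This contradicts (5.2), since $L(\beta/2)\to\infty$. The case $\lambda_0\le-\beta$ is symmetric. Thus $\lambda_0\to0$, and condition b) of Proposition 2.6 holds. This contradiction completes the proof. □

The conclusion of Theorem 5.2 also holds for $\Delta=1$ and $\Delta=2$, by the classical facts recalled in Section 1. Whether it holds for every $\Delta$ is left open.
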